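\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lev}{Lev}
\DeclareMathOperator{\Poi}{Poi}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\relu}{\ensuremath{\mathsf{ReLU}}}
\newcommand{\elu}{\ensuremath{\mathsf{ELU}}}
\newcommand{\selu}{\ensuremath{\mathsf{SELU}}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}\newcommand{\bK}{\mathbf{K}}
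\newcommand{\bM}{\mathbf{M}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bo}{\mathbf{o}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}

\title{Activations with a Kink:\\ Optimal Eigenvalue Bounds at Nearly Optimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence guarantees for wide 2-layer networks depend on the minimum eigenvalue of the gradient
Gram matrix at initialization. For $n$ unit vectors with separation $\delta$ and an activation such
as \elu{}, whose second derivative jumps, Panigrahi, Shetty and Goyal bounded this eigenvalue below
by $\Omega(\delta^3/(n^8\log n))$ at width $\tilde O(n^3/\delta)$. Later work on homogeneous
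activations with a jump in the $r$-th derivative removes the polynomial loss in $n$, but at width
$\tilde O(n/\delta^{2r-1})$. We show that no such trade-off is needed.
\begin{itemize}
\item For every activation with a jump in the $r$-th derivative, the worst-case minimum eigenvalue
in dimension $d$ is $(\delta/\sqrt{\min\{d,\log n\}})^{2r-1}$, up to constants that depend only on
the activation.
\item This value is reached at width $\tilde O(n/\delta)$, whatever $r$ is. This holds for \elu{},
\selu{} and powers of \relu{} on all separated data, and for the whole class after a standard
preprocessing of the data. Width $\tilde O(n^2/\delta)$ suffices in all cases.
\item For every activation in the class, width $\tilde\Omega(n/\delta)$ is necessary in the worst case.
\end{itemize}
The main tool is a dimension-free moment bound for the leverage score of a random neuron.
\end{abstract}

\section{Introduction}

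A very wide neural network trained by gradient descent stays close to its linearization at the
initial weights \citep{JGH18,DZPS19,ALS19}. The linearized dynamics is governed by the Gram matrix
$\bG$ of the gradients at the training points, and its slowest mode decays at rate $\lmin(\bG)$.
This raises two questions about an activation function. How large is $\lmin(\bG)$ if we only know
that the data points are separated? And how many neurons does it take to get there?

\paragraph{Activations with a kink.}
\citet{PSG20} found that the first question turns on smoothness. Smooth activations can give
superpolynomially small eigenvalues, whereas a kink, meaning a jump in the $r$-th derivative for
some $r$, gives an inverse polynomial lower bound. For \relu{} and \selu{} we have $r=1$, and for
\elu{} and squared \relu{} we have $r=2$. The worst case for \relu{} has since been determined by
\citet{Song26}, and \citet{BRS26} extended his lower bound to positively homogeneous activations.
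They left the matching upper bound open, already for $r=2$.

\paragraph{The cost of finite width.}
These sharper bounds are proved at infinite width and then transferred by matrix concentration,
which takes about $n/\lmin$ neurons. So each additional continuous derivative multiplies the
width by $\delta^{-2}$. For mere invertibility, $O(n/\delta)$ neurons are enough when the activation
is homogeneous \citep{BRS26}. To our knowledge, it was not known whether a good bound on the
eigenvalue needs polynomially more neurons than invertibility does.

\paragraph{Our results in brief.}
The order of the kink determines the eigenvalue, but under mild conditions it affects the width
only through logarithmic factors.
\begin{itemize}
\item We determine the worst-case eigenvalue up to constants, jointly in $n$, $d$ and $\delta$, for
every activation with a kink. Homogeneity is not needed, and the kink may be anywhere.
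\item We prove that $\tilde O(n/\delta)$ neurons make $\bG$ dominate a constant multiple of its
infinite-width limit, and that this is optimal up to logarithms. For \elu{}, the eigenvalue bound
of \citet{PSG20} improves from $\delta^3/(n^8\log n)$ to $\delta^3/\log^{3/2}n$, and at the same
time the width drops from $\tilde O(n^3/\delta)$ to $\tilde O(n/\delta)$.
\end{itemize}
There is one exceptional situation, described after Definition~\ref{def:regular}, in which we prove
the optimal eigenvalue bound only at width $\tilde O(n^2/\delta)$. All our results concern the
network at initialization.

\section{Preliminaries}\label{sec:prelim}

We use the model of \citet{PSG20}. The network is
$F(\bx)=m^{-1/2}\sum_{k=1}^m a_k\,\phi(\bw_k^T\bx)$, where $\bw_k\sim\mathcal N(0,\bI_d)$ and
$a_k\sim\mathcal N(0,1)$ are independent and the $\bw_k$ are the trained parameters. The data
$\bX=[\bx_1,\dots,\bx_n]\in\R^{d\times n}$, with $n\ge3$ and $d\ge2$, always satisfies the following.

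\begin{assumption}\label{ass1} $\|\bx_i\|=1$ for all $i$. \end{assumption}
\begin{assumption}\label{ass2} $1-\ip{\bx_i}{\bx_j}^2\ge\delta^2$ for all $i\ne j$, where
$0<\delta\le1$. \end{assumption}

Let $\psi=\phi'$ and $\bv(\bw)=\psi(\bX^T\bw)\in\R^n$, with $\psi$ applied entrywise. Write $\odot$
for the entrywise product and $\bS_k=(\ip{\bx_i}{\bx_j}^k)_{i,j}$. Define
\[
\bH^{(0)}=\frac1m\sum_{k=1}^m a_k^2\,\bv(\bw_k)\bv(\bw_k)^T,\qquad \bG^{(0)}=\bH^{(0)}\odot\bS_1 .
\]
The second is the gradient Gram matrix, or $G$-matrix. The expectations of the two matrices are
$\bH^\infty$ and $\bG^\infty$. By the Schur product theorem, the map $\bA\mapsto\bA\odot\bS_1$
preserves the order $\succeq$, and it fixes $\bI$. So lower bounds on the minimum eigenvalue pass
from $\bH$ to $\bG$, and upper bounds pass from $\bG$ to $\bH$. Throughout,
\[
D=\min\{d,\log n\},\qquad \epsilon=\delta/\sqrt D,\qquad L=\log(n/\delta).
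\]
The letters $c$ and $C$ denote positive constants that depend only on $\phi$ and may change from
line to line. The notation $\tilde O,\tilde\Omega$ hides powers of $L$.

\begin{definition}\label{def:J}
For an integer $r\ge1$, we write $\phi\in\bJ_r$ if $\phi\in C^{r-1}(\R)$ and there is a point
$\alpha$, the kink, such that $\phi$ is $C^{r+1}$ on each of $(-\infty,\alpha]$ and
$[\alpha,\infty)$, the derivative $\phi^{(r)}$ has a jump $\beta\ne0$ at $\alpha$, and the pointwise
derivative $g=\phi^{(r+1)}$ grows at most polynomially.
\end{definition}

Thus, as a distribution, $\psi^{(r)}$ is $g$ plus a point mass $\beta$ at $\alpha$. This class
contains the class of the same name in \citet{PSG20}, where $|\alpha|\le1$, $|\beta|=1$ and the
derivatives are bounded.

\section{Review of Relevant Prior Work}

The theorem that we improve is the following.

\begin{theorem}[Theorem 4.1 of \citealp{PSG20}]
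Let $\phi\in\bJ_2$ be normalized as just described. If
$m\ge C\max\{n^3\delta^{-1}L,\ n^2\delta^{-1}\log d\}$, then
$\lmin(\bG^{(0)})\ge c\,\delta^3/(n^8\log n)$ with probability at least $1-e^{-c\delta m/n^2}$.
\end{theorem}

The same paper proves the bound $c\delta/n^3$ for $\bJ_1$, indicates a loss of order $n^{-2^r}$ for
larger $r$, and gives a separate argument for \relu{} by Hermite expansion and diagonal dominance.
Other bounds for \relu{} are $\delta/(100n^2)$ by \citet{OS20} and, with both layers trained,
$c\delta^2(1+d\log(1/\delta)/\log d)^{-3}$ by \citet{KMM24}. \citet{Song26} proved the lower bound
$c\delta/\sqrt{\log n}$ for $\bG^\infty$ and gave a matching construction. \citet{LMX25} study Gram
matrices of \relu{} powers in fixed dimension. \citet{HS25} identify the function spaces of neural
kernels for general non-smooth activations, and show that the even and odd parts of the activation
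act separately. This distinction matters here too.

The strongest dimension-free result for $r\ge2$ that we know of is stated for random features. In
our notation it reads as follows.

\begin{theorem}[\citealp{BRS26}]\label{thm:BRS}
Let $\psi$ be non-polynomial and positively homogeneous of degree $r-1$, and let $a_k^2=1$. Then
$\lmin(\bH^\infty)\ge c(\delta/\sqrt{\log n})^{2r-1}$. If
$m\ge Cn\,\delta^{-(2r-1)}L^{2r-3/2}\log(n/\kappa)$, then
$\lmin(\bH^{(0)})\ge\frac14\lmin(\bH^\infty)$ with probability at least $1-\kappa$.
\end{theorem}

The authors point out (Remark 4.7 there) that Song's construction does not show tightness for
$r=2$. A known way to get below $n/\lmin$ random features is to sample them according to leverage
scores \citep{Bach17,AKM17,EMM20}. We cannot change the Gaussian initialization, so we will show
instead that its leverage scores are rarely large.

\section{Main Results}

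\subsection{Lower bound on the eigenvalue}

For $\phi\in\bJ_r$, put $\phi^\flat(x)=\frac12(\phi(x)+(-1)^r\phi(-x))$. When $\alpha=0$, this is the
one of the even and odd parts of $\phi$ that does not carry the jump.

\begin{definition}\label{def:regular}
The pair $(\phi,\bX)$ is \emph{regular} if at least one of the following holds.
\begin{itemize}
\item[(R1)] $r=1$.
\item[(R2)] $\alpha\ne0$.
\item[(R3)] $\alpha=0$, and $\phi^\flat$ is a polynomial or belongs to $\bJ_s$, with kink $0$, for
some $s>r$.
\item[(R4)] $\ip{\bx_i}{\bx_j}\ge-1/2$ for all $i,j$.
\end{itemize}
\end{definition}

Condition (R1) covers \relu{}, leaky \relu{} and \selu{}. Condition (R3) covers $\relu^r$, where
$\phi^\flat(x)=x^r/2$, softsign, where $\phi^\flat=0$, and \elu{}, where
$\phi^\flat(x)=\frac12(|x|+e^{-|x|}-1)$ is in $\bJ_3$. Condition (R4) holds after the preprocessing
used by \citet{ALS19} and \citet{PSG20}, which makes the last coordinate of every point equal to
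$1/\sqrt2$. So regularity can fail only when a higher-order kink sits exactly at the origin,
$\phi^\flat$ falls outside (R3), and some two data points are more than $120^\circ$ apart.

\begin{theorem}[$\bJ_r$ activations]\label{thm:main}
Let $\phi\in\bJ_r$ and $0<\kappa<1/2$.
\begin{itemize}
\item[(a)] $\lmin(\bG^\infty)\ge c\,\epsilon^{2r-1}$.
\item[(b)] If $(\phi,\bX)$ is regular and $m\ge C\,n\,\delta^{-1}L^C\log(1/\kappa)$, then with
probability at least $1-\kappa$,
\[
\bG^{(0)}\succeq\tfrac1{14}\,\bG^\infty,\qquad\text{and hence}\qquad
\lmin(\bG^{(0)})\ge c\left(\frac{\delta}{\sqrt{\min\{d,\log n\}}}\right)^{2r-1}.
\]
\item[(c)] Without regularity, $\lmin(\bG^{(0)})\ge c\,\epsilon^{2r-1}$ holds with probability at
least $1-\kappa$ provided $m\ge C\,n^2\delta^{-1}L^C\log(1/\kappa)$.
\end{itemize}
All three statements also hold with $\bH$ in place of $\bG$.
\end{theorem}

Part (a) adapts known arguments, and for $r=1$ part (b) is a routine consequence of it. The main
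contribution is part (b) for $r\ge2$.

\subsection{Optimality}

Neither the eigenvalue bound nor, apart from logarithms, the width in (b) can be improved for any
activation in the class.

\begin{theorem}[The eigenvalue is optimal]\label{thm:eig}
Let $\phi\in\bJ_r$, $\delta\le c$ and $C\le n\le\delta^{-(d-1)}$. There is a dataset satisfying
Assumptions \ref{ass1} and \ref{ass2} for which, at every width,
\[
\E\lmin(\bG^{(0)})\le\lmin(\bG^\infty)\le C\,\epsilon^{2r-1}.
\]
\end{theorem}

The restriction on $n$ is natural, since a separated dataset can exist only if
$n\le(C/\delta)^{d-1}$.

\begin{theorem}[The width is nearly optimal]\label{thm:width}
Let $\phi\in\bJ_r$, $n\ge C$, $d\ge\log n$ and $\delta\le c/\sqrt{\log n}$. There is a dataset
satisfying Assumptions \ref{ass1} and \ref{ass2} such that for each
$m\le c\,n/(\delta\log^{3/2}n)$, with probability at least $0.9$,
\[
\lmin(\bG^{(0)})\le C\,\epsilon^{2r}.
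\]
If $g=0$, as for \relu{} and its powers, then $\bG^{(0)}$ is singular with probability at least $0.9$.
\end{theorem}

Below this width the eigenvalue therefore misses the bound of Theorem~\ref{thm:main} by a factor of
order at least $\sqrt{\log n}/\delta$.

\section{Extensions}

The proofs use only $\E a_k^2=1$ and $\Pr(|a_k|\ge1)\ge0.3$, so they also apply when $a_k=\pm1$. In
that case the constant $1/14$ becomes $1/4$, and $\bH^{(0)}$ is the Gram matrix of random features
with activation $\psi$. Every $\psi$ in Theorem~\ref{thm:BRS} has an antiderivative in $\bJ_r$ that
satisfies (R3). Hence the width in that theorem can be lowered from $\tilde O(n/\delta^{2r-1})$ to
$\tilde O(n/\delta)$. Also, Theorem~\ref{thm:eig} shows that its eigenvalue bound is tight for every
$r$, which answers the question in Remark 4.7 of \citet{BRS26}. In particular, plain \relu{}
features reach the optimal eigenvalue $\delta^3/\log^{3/2}n$ at width $\tilde O(n/\delta)$, where
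$\tilde O(n/\delta^3)$ was known.

By rotation invariance, $d$ may be replaced in Theorem~\ref{thm:main} by the dimension of the span
of the data. Training the output layer adds a positive semidefinite matrix to $\bG^{(0)}$, so the
lower bounds on the eigenvalue remain valid in that setting.

\section{Proof Sketch}

\paragraph{Infinite width.}
We have $\bH^\infty=\sum_kb_k\bS_k$, where $b_k$ is the squared $k$-th Hermite coefficient of $\psi$.
As in \citet{PSG20}, \citet{Song26} and \citet{BRS26}, we keep the terms in which $\bS_k$ is
diagonally dominant. A packing argument shows that this is so for $k\ge8/\epsilon^2$. The kink makes
$b_k$ of order $k^{-r-1/2}$ on long runs of indices, and these terms add up to $\epsilon^{2r-1}$.

\paragraph{Finite width.}
The number of neurons needed is governed by the leverage score
$\ell(\bw)=\bv(\bw)^T(\bH^\infty)^{-1}\bv(\bw)$. The usual bound $\|\bv\|^2/\lmin$ is wasteful
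because only the high frequencies of $\psi$ should meet the small eigenvalues. We therefore write
$\psi$ as a superposition of waves, in which frequency $\xi$ has amplitude about $\xi^{-r}$.

The key step, Lemma~\ref{lem:wave}, says that a random plane wave has leverage $O(n)$ in $L^{p/2}$
with respect to a Gaussian kernel whose frequencies are $\sqrt{2p}$ times higher. This holds for
all point sets in all dimensions. The proof uses the translation invariance of exponential sums, an
idea familiar from one-dimensional leverage bounds \citep{EMM20}, together with hypercontractivity.
A trace inequality related to that of \citet{Vyb19} lets us shift the Gaussian kernel onto the
runs where $b_k$ is large. It follows that a wave of frequency $\xi$ has $(\bH^\infty)^{-1}$-norm
about $\sqrt n\,\min\{\xi,1/\epsilon\}^{r-1/2}$. Up to logarithms, for $r\ge2$,
\[
\sqrt\ell\ \lesssim\ \sqrt n\int_1^\infty\xi^{-r}\min\{\xi,1/\epsilon\}^{r-1/2}\,d\xi\ \lesssim\ \sqrt{n/\epsilon},
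\]
and $r$ has cancelled. The details are in Appendix~\ref{app:finite}.

\paragraph{Hard datasets.}
We place $e^{\Theta(D)}$ points in a cap of radius $O(\delta)$ and dimension $\Theta(D)$. By
counting dimensions, a large subspace of coefficient vectors annihilates all polynomials of degree
$\Theta(D)$. \citet{PSG20} used such vectors for smooth activations. On a small cap they remove
the frequencies below $1/\epsilon$, which gives Theorem~\ref{thm:eig}. Moreover, the kink of a
random neuron meets the cap with probability only $O(\delta\sqrt D)$. If few neurons meet it, we can
annihilate these as well, which gives Theorem~\ref{thm:width}. See Appendix~\ref{app:upper}.

\section{Conclusion}

For activations with a kink, we have determined the worst-case minimum eigenvalue up to constants
and, for regular pairs, the width needed to reach it up to logarithms. We have not optimized the
logarithms, and we do not know whether width $\tilde O(n/\delta)$ suffices without regularity.
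Our bounds give the convergence rate of the linearized network. Known proofs that the actual
network stays near its linearization need a much larger width, and it would be interesting to know
whether leverage scores can reduce that requirement too.

\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu et~al.(2019)]{ALS19} Z.~Allen-Zhu, Y.~Li, and Z.~Song. A convergence theory for deep learning via over-parameterization. \emph{ICML}, 2019.
\bibitem[Avron et~al.(2017)]{AKM17} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker, and A.~Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. \emph{ICML}, 2017.
\bibitem[Bach(2017)]{Bach17} F.~Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{JMLR}, 18, 2017.
\bibitem[Becchetti et~al.(2026)]{BRS26} L.~Becchetti, M.~Russo, and R.~Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.
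\bibitem[DeVore and Lorentz(1993)]{DL93} R.~DeVore and G.~Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem[Du et~al.(2019)]{DZPS19} S.~Du, X.~Zhai, B.~P\'oczos, and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.
\bibitem[Erd\'elyi et~al.(2020)]{EMM20} T.~Erd\'elyi, C.~Musco, and C.~Musco. Fourier sparse leverage scores and approximate kernel learning. arXiv:2006.07340, 2020.
\bibitem[Holzm\"uller and Sch\"olpple(2025)]{HS25} D.~Holzm\"uller and M.~Sch\"olpple. Beyond ReLU: how activations affect neural kernels and random wide networks. arXiv:2506.22429, 2025.
\bibitem[Jacot et~al.(2018)]{JGH18} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem[Karhadkar et~al.(2024)]{KMM24} K.~Karhadkar, M.~Murray, and G.~Mont\'ufar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. \emph{NeurIPS}, 2024.
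\bibitem[Lebedev(1972)]{Leb72} N.~Lebedev. \emph{Special Functions and Their Applications}. Dover, 1972.
\bibitem[Liu et~al.(2025)]{LMX25} X.~Liu, T.~Mao, and J.~Xu. Condition numbers and eigenvalue spectra of shallow networks on spheres. Preprint, 2025.
\bibitem[O'Donnell(2014)]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Oymak and Soltanolkotabi(2020)]{OS20} S.~Oymak and M.~Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. \emph{IEEE J. Sel. Areas Inf. Theory}, 1, 2020.
\bibitem[Panigrahi et~al.(2020)]{PSG20} A.~Panigrahi, A.~Shetty, and N.~Goyal. Effect of activation functions on the training of overparametrized neural nets. \emph{ICLR}, 2020. arXiv:1908.05660.
\bibitem[Song(2026)]{Song26} Z.~Song. Preprint on the worst-case smallest eigenvalue of ReLU NTK Gram matrices, 2026. Results quoted as reported by Becchetti et al.\ (2026).
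\bibitem[Tropp(2012)]{Tro12} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[Vyb\'iral(2019)]{Vyb19} J.~Vyb\'iral. A variant of Schur's product theorem and its applications. arXiv:1909.11726, 2019.
\end{thebibliography}

\appendix

\section{Preliminary facts and definitions}

Below, $\bw$ and $\bz$ are independent standard Gaussian vectors, $\gamma$ is the standard Gaussian
density on $\R$, and $\|f\|_p$ is the $L^p$ norm of a function under the standard Gaussian measure.
If $f:\R\to\R$ is a fixed function of polynomial growth, then $\|f\|_p\le p^{O(1)}$ for $p\ge2$.
Congruences are modulo $2$. For $\bA\succ0$ we write
\[
\|\bu\|_{\bA^{-1}}=(\bu^*\bA^{-1}\bu)^{1/2}=\sup_{\zeta\ne0}|\zeta^*\bu|\big/(\zeta^*\bA\zeta)^{1/2}.
\]
Its square is convex and decreasing in $\bA$. Let $\Poi_t(l)=e^{-t}t^l/l!$, with $\Poi_t(l)=0$ for
$l<0$. By Bernstein's inequality, a Poisson variable deviates from its mean $t$ by more than $R$
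with probability at most $2\exp(-R^2/(2t+2R))$.

Let $h_k$ be the orthonormal probabilists' Hermite polynomials and $\hat f_k=\int fh_k\gamma$.

\begin{fact}[{\citealp[Chapter 11]{OD14}}]\label{fact:hermite}
If $\|f\|_2<\infty$, then $\E f(\bX^T\bw)f(\bX^T\bw)^T=\sum_k\hat f_k^2\,\bS_k$. In particular,
$\bH^\infty=\sum_kb_k\bS_k$ with $b_k=\hat\psi_k^2$. Also $0\preceq\bS_k\preceq n\bI$.
\end{fact}

\begin{fact}[{Hypercontractivity; \citealp[Chapter 11]{OD14}}]\label{fact:hyper}
Let $U_\rho f(\bw)=\E_{\bz}f(\rho\bw+\sqrt{1-\rho^2}\,\bz)$. If $p\ge2$ and $\rho^2\le1/(p-1)$, then
$\|U_\rho f\|_p\le\|f\|_2$. A polynomial $f$ of degree $k$ satisfies
$\|f\|_p\le(p-1)^{k/2}\|f\|_2$.
\end{fact}

\begin{fact}[Matrix Chernoff bound; \citealp{Tro12}]\label{fact:chernoff}
Let $\bY_k$ be independent $n\times n$ matrices with $0\preceq\bY_k\preceq B\bI$ and
$\sum_k\E\bY_k\succeq\mu\bI$. Then $\Pr(\lmin(\sum_k\bY_k)\le\mu/2)\le ne^{-\mu/(8B)}$.
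\end{fact}

\begin{fact}[{Jackson's theorem; \citealp[Chapter 7]{DL93}}]\label{fact:jackson}
Let $f$ be $C^r$ on a closed interval of length $2h$, and let $P\ge2r$. Some polynomial of degree
less than $P$ approximates $f$ uniformly on the interval within $C_r(h/P)^r\sup|f^{(r)}|$.
\end{fact}

\section{Lower Bound on Lowest Eigenvalue at Infinite Width}

\begin{lemma}\label{lem:coeff}
If $\phi\in\bJ_r$, then there is $c_0>0$ such that, as $k\to\infty$,
\[
b_k=c_0\,k^{-r-1/2}\Big(\cos^2\big(\alpha\sqrt k-(k-r)\tfrac\pi2\big)+o(1)\Big).
\]
\end{lemma}

\begin{proof}
Put $j=k-r$. Since $\sqrt{k!}\,h_k\gamma=(-1)^r(\sqrt{j!}\,h_j\gamma)^{(r)}$, integration by parts
gives
\begin{equation}\label{eq:parts}
\hat\psi_k=\sqrt{j!/k!}\,\Big(\beta h_j(\alpha)\gamma(\alpha)+\int gh_j\gamma\Big).
\end{equation}
We recall the classical estimate for $h_j$ \citep[Chapter 4]{Leb72}. The function
$u(x)=h_j(x)e^{-x^2/4}$ satisfies $u''+\nu^2u=x^2u/4$, where $\nu^2=j+1/2$. Hence
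\[
u(x)=A_j\cos(\nu x-j\pi/2)+\frac1{4\nu}\int_0^x\sin(\nu(x-y))\,y^2u(y)\,dy .
\]
Here $A_j=|h_j(0)|$ for even $j$ and $A_j=\sqrt j\,|h_{j-1}(0)|/\nu$ for odd $j$. For even $j$ we
have $h_j(0)^2=2^{-j}\binom{j}{j/2}$, so $A_j\sim(2/(\pi j))^{1/4}$ in both cases. Since
$\int u^2=\sqrt{2\pi}$, the Cauchy--Schwarz inequality bounds the last term by $C|x|^{5/2}/\nu$ for
all $x$.

Substitute $h_j\gamma=(2\pi)^{-1/2}e^{-x^2/4}u$ in \eqref{eq:parts}. By the Riemann--Lebesgue lemma
applied to $ge^{-x^2/4}$, the integral there is $o(A_j)+O(1/\nu)=o(j^{-1/4})$. The other term is a
nonzero constant times $A_j\cos(\nu\alpha-j\pi/2)$, plus $O(1/\nu)$. Finally, $j!/k!\sim k^{-r}$ and
$\nu-\sqrt k\to0$.
\end{proof}

\begin{definition}
A parity $\sigma\in\{0,1\}$ is \emph{$s$-thick} if there are $c_1,T_0>0$, depending only on $\phi$,
with the following property. For every $T\ge T_0$, the interval $[T,4T]$ contains at least
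$c_1\sqrt T$ disjoint intervals of length $c_1\sqrt T$, called \emph{runs}, such that
$b_k\ge c_1T^{-s-1/2}$ for every integer $k\equiv\sigma$ in a run.
\end{definition}

\begin{corollary}\label{cor:thick}
The parity of $r$ is $r$-thick. If $\alpha\ne0$, both parities are $r$-thick. If (R3) holds with
$\phi^\flat\in\bJ_s$, then the parity of $r+1$ is $s$-thick.
\end{corollary}

\begin{proof}
If $\alpha=0$ and $k\equiv r$, the squared cosine in Lemma~\ref{lem:coeff} equals $1$. If
$\alpha\ne0$, then on each parity class it equals $\cos^2(\alpha\sqrt k)$ or $\sin^2(\alpha\sqrt k)$.
As a function of $\sqrt k\in[\sqrt T,2\sqrt T]$, this is at least $1/2$ on intervals of length
$\pi/(2|\alpha|)$ that recur with period $\pi/|\alpha|$. These intervals give the runs.

For the last claim, $(\phi^\flat)'$ is the part of $\psi$ with parity $r+1$. Its Hermite
coefficients agree with those of $\psi$ for $k\equiv r+1$ and vanish otherwise. Now apply the first
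claim to $\phi^\flat$. The $s$-thick parity that it provides can only be that of $r+1$.
\end{proof}

\begin{lemma}\label{lem:gersh}
If $k\ge8/\epsilon^2$, then $\bS_k\succeq\bI/2$.
\end{lemma}

\begin{proof}
Fix $i$ and let $\delta_j=(1-\ip{\bx_i}{\bx_j}^2)^{1/2}$. We claim that, for $t\ge1$, at most
$(4t)^D$ indices $j$ have $\delta_j\le t\delta$. After suitable sign changes, the corresponding
points lie within $\sqrt2\,t\delta$ of $\bx_i$, and they are at mutual distance at least $\delta$.
By comparing volumes, there are at most $(1+2\sqrt2\,t)^d\le(4t)^d$ of them. There are also at most
$n\le(4t)^{\log n}$ of them, which proves the claim.

Now $|\ip{\bx_i}{\bx_j}|^k\le e^{-k\delta_j^2/2}$. Grouping the indices by
$t=\lfloor\delta_j/\delta\rfloor$ and using $D\ge1$, we get
\[
\sum_{j\ne i}|\ip{\bx_i}{\bx_j}|^k\le\sum_{t\ge1}\big(4(t+1)e^{-4t^2}\big)^D<\frac12 .
\]
Gershgorin's theorem completes the proof.
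\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $T=C/\epsilon^2$ with $C$ large. By Corollary~\ref{cor:thick}, at least $cT$ indices $k\ge T$
have $b_k\ge cT^{-r-1/2}$. Fact~\ref{fact:hermite} and Lemma~\ref{lem:gersh} give
$\bH^\infty\succeq cT^{1/2-r}\bI\succeq c\,\epsilon^{2r-1}\bI$.
\end{proof}

\section{Lower Bound on Lowest Eigenvalue at Finite Width}\label{app:finite}

\subsection{Plane waves and Gaussian kernels}

A \emph{correlation matrix} is a real positive semidefinite matrix with unit diagonal. Entrywise
multiplication by such a matrix preserves positive definiteness.

\begin{lemma}\label{lem:trace}
Let $\bK\succ0$ be a real $N\times N$ matrix and $\bM$ a correlation matrix. Then
$\tr\big(\bK(\bK\odot\bM\odot\bM)^{-1}\big)\le N$.
\end{lemma}

\begin{proof}
Let $\bA=\bK\odot\bM$. The entrywise product of the positive semidefinite matrices
$\left(\begin{smallmatrix}\bA&\bI\\ \bI&\bA^{-1}\end{smallmatrix}\right)$ and
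$\left(\begin{smallmatrix}\bM&\bM\\ \bM&\bM\end{smallmatrix}\right)$ is positive semidefinite.
Taking a Schur complement gives $(\bA\odot\bM)^{-1}\preceq\bA^{-1}\odot\bM$, a standard case of
Choi's inequality. Therefore
\[
\tr\big(\bK(\bA\odot\bM)^{-1}\big)\le\tr\big(\bK(\bA^{-1}\odot\bM)\big)=\tr\big((\bK\odot\bM)\bA^{-1}\big)=N.\qedhere
\]
\end{proof}

Letting $\bK$ tend to $\mathbf 1\mathbf 1^T$ recovers the inequality
$\bM\odot\bM\succeq\mathbf 1\mathbf 1^T/N$ of \citet{Vyb19}.

For distinct points $\by_1,\dots,\by_N\in\R^d$ and $t>0$, define
\begin{equation}\label{eq:K}
\be(\bu)=\big(e^{\mathrm i\ip{\bu}{\by_a}}\big)_{a\le N},\qquad
\bK_t=\E\,\be(\sqrt t\,\bz)\be(\sqrt t\,\bz)^*=\big(e^{-t\|\by_a-\by_b\|^2/2}\big)_{a,b}.
\end{equation}
Then $\bK_t\succ0$ and $\bK_t\odot\bK_{t'}=\bK_{t+t'}$.

\begin{lemma}\label{lem:wave}
Let $\bM$ be a correlation matrix, $p\ge2$, $\xi\ge0$ and $t>2p\xi^2$. Then
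\[
\Big(\E\|\be(\xi\bw)\|^p_{(\bK_t\odot\bM\odot\bM)^{-1}}\Big)^{1/p}\le\sqrt N .
\]
\end{lemma}

\begin{proof}
Put $t_\pm=(t\pm\xi^2)/2$ and $\rho=\xi/\sqrt{t_+}$, so that $\rho^2\le1/p$ and
\[
\xi\bw+\sqrt{t_-}\,\bz=\sqrt{t_+}\,\big(\rho\bw+\sqrt{1-\rho^2}\,\bz\big).
\]
Let $\bA=\bK_{t_+}\odot\bM\odot\bM$ and $f(\bu)=\|\be(\sqrt{t_+}\,\bu)\|_{\bA^{-1}}$. By
Lemma~\ref{lem:trace}, $\|f\|_2^2=\tr(\bK_{t_+}\bA^{-1})\le N$.

Fix $\bw$ and $\zeta\in\mathbb C^N$, and let $\zeta_{\bz}=\zeta\odot\be(\sqrt{t_-}\,\bz)$. For every
$\bz$,
\[
|\zeta^*\be(\xi\bw)|=|\zeta_{\bz}^*\,\be(\xi\bw+\sqrt{t_-}\,\bz)|
\le f\big(\rho\bw+\sqrt{1-\rho^2}\,\bz\big)\,(\zeta_{\bz}^*\bA\zeta_{\bz})^{1/2}.
\]
Raise this to the power $2/3$, average over $\bz$, and apply H\"older's inequality with exponents
$3/2$ and $3$. This gives
\[
|\zeta^*\be(\xi\bw)|\le U_\rho f(\bw)\,\big(\E_{\bz}\zeta_{\bz}^*\bA\zeta_{\bz}\big)^{1/2}.
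\]
Now $\E_{\bz}\zeta_{\bz}^*\bA\zeta_{\bz}=\zeta^*(\bA\odot\bK_{t_-})\zeta
=\zeta^*(\bK_t\odot\bM\odot\bM)\zeta$. Since $\zeta$ was arbitrary,
$\|\be(\xi\bw)\|_{(\bK_t\odot\bM\odot\bM)^{-1}}\le U_\rho f(\bw)$. By Fact~\ref{fact:hyper},
$\|U_\rho f\|_p\le\|f\|_2\le\sqrt N$.
\end{proof}

\subsection{The leverage score of a neuron}

From now on $p=4rL$. Then $p\ge4$, and since $\sqrt D\le n$,
\begin{equation}\label{eq:p}
ne^{-p/2}=n(\delta/n)^{2r}\le\epsilon^{2r-1}.
\end{equation}
For $f:\R\to\R$, define the seminorm
\[
\Lev(f)=\Big(\E\|f(\bX^T\bw)\|^p_{(\bH^\infty)^{-1}}\Big)^{1/p}.
\]
Theorem~\ref{thm:main}(a) and the triangle inequality in $L^{p/2}$ give the crude bound
\begin{equation}\label{eq:crude}
\Lev(f)\le C\sqrt n\,\epsilon^{1/2-r}\|f\|_p .
\end{equation}
Write $\omega_{0,\xi}(x)=\cos\xi x$ and $\omega_{1,\xi}(x)=\sin\xi x$.

\begin{lemma}\label{lem:sinusoid}
Suppose that $\sigma$ is $s$-thick, where $s\ge1$. Then for all $\xi\ge0$,
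\begin{equation}\label{eq:sinusoid}
\Lev(\omega_{\sigma,\xi})\le C\sqrt n\,\big(p(1+\xi)\big)^{s-1/2}.
\end{equation}
If (R4) holds, the same bound is true for $\omega_{1-\sigma,\xi}$.
\end{lemma}

\begin{proof}
\emph{Step 1: shifted Gaussian kernels.} Let $t=2p(1+\xi^2)$. For an integer $j\ge0$ and a parity
$\tau$, put
\[
\bV_j^\tau=\sum_{k\equiv\tau}\Poi_t(k-2j)\,\bS_k .
\]
At a pair of data points with inner product $\rho$, its entry is
\begin{equation}\label{eq:entries}
\tfrac12\rho^{2j}\big(e^{-t(1-\rho)}+(-1)^\tau e^{-t(1+\rho)}\big).
\end{equation}
In Lemma~\ref{lem:wave}, take the $2n$ distinct points $\bx_1,\dots,\bx_n,-\bx_1,\dots,-\bx_n$ and
$\bM=(\ip{\by_a}{\by_b}^j)_{a,b}$. For $\zeta\in\R^n$, the vector
$\tilde\zeta=\frac12(\zeta,(-1)^\tau\zeta)$ satisfies
\[
\tilde\zeta^T(\bK_t\odot\bM\odot\bM)\tilde\zeta=\zeta^T\bV_j^\tau\zeta,\qquad
|\tilde\zeta^T\be(\xi\bw)|=|\zeta^T\omega_{\tau,\xi}(\bX^T\bw)| .
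\]
Hence $\bV_j^\tau\succ0$, and for $\bV=\bV_j^\tau$ the lemma gives
\begin{equation}\label{eq:V}
\Big(\E\|\omega_{\tau,\xi}(\bX^T\bw)\|^p_{\bV^{-1}}\Big)^{2/p}\le2n .
\end{equation}
By convexity in $\bV$ and the triangle inequality in $L^{p/2}$, \eqref{eq:V} also holds when $\bV$
is an average of the matrices $\bV^\tau_j$ over any finite set of indices $j$.

\emph{Step 2: choosing the shifts.} Let $R=3\sqrt{tp}$. Since $t\ge2p$ and $p\ge4$, the Poisson mass
outside $[t-R,t+R]$ is at most $2e^{-1.4p}\le e^{-p}$. Let $T=C_1tp$, with $C_1\ge1$ so large that
$T\ge T_0$ and $c_1\sqrt T\ge8R$. Let $\mathcal J$ be the set of integers $j$ for which
$[2j+t-R,\,2j+t+R]$ lies in one of the runs in $[T,4T]$. These $j$ are nonnegative because $T\ge t$.
Each run contributes at least $c_1\sqrt T/4$ of them, so $|\mathcal J|\ge cT$.

Let $\bar\bV^\tau$ be the average of $\bV_j^\tau$ over $j\in\mathcal J$. Using
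$\sum_j\Poi_t(k-2j)\le1$ and $\bS_k\preceq n\bI$, we get
\[
\bar\bV^\sigma\preceq\frac1{|\mathcal J|}\sum_{\substack{k\equiv\sigma\\k\text{ in a run}}}\bS_k+ne^{-p}\bI
\preceq CT^{s-1/2}\,\bH^\infty .
\]
In the last step, the sum is bounded using $b_k\ge c_1T^{-s-1/2}$, and
$ne^{-p}\bI\preceq C\bH^\infty$ follows from \eqref{eq:p} and Theorem~\ref{thm:main}(a). Together
with \eqref{eq:V}, this gives $\Lev(\omega_{\sigma,\xi})^2\le CnT^{s-1/2}$. Since
$T\le Cp^2(1+\xi)^2$, we obtain \eqref{eq:sinusoid}.

\emph{Step 3: the other parity.} Under (R4), formula \eqref{eq:entries} shows that the entries of
$\bV_j^0-\bV_j^1$ are at most $e^{-t/2}\le e^{-p}$ in absolute value. So
$\bar\bV^{1-\sigma}\preceq\bar\bV^\sigma+ne^{-p}\bI\preceq CT^{s-1/2}\bH^\infty$, and we conclude
from \eqref{eq:V} with $\tau=1-\sigma$.
\end{proof}

\begin{theorem}\label{thm:lev}
If $(\phi,\bX)$ is regular, then $\Lev(\psi)^2\le p^C\,n/\delta$.
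\end{theorem}

\begin{proof}
Since $1/\epsilon\le\sqrt p/\delta$, it is enough to prove $\Lev(\psi)\le p^C\sqrt{n/\epsilon}$. For
$r=1$ this follows from \eqref{eq:crude}. Let $r\ge2$, and split $\psi=\psi_0+\psi_1$ into its even
and odd parts. For each parity $\sigma$, one of the following holds.
\begin{itemize}
\item[(i)] $\psi_\sigma$ is a polynomial.
\item[(ii)] For some $s\ge r$, the bound \eqref{eq:sinusoid} holds, and the distribution
$\psi_\sigma^{(s)}$ is a function of polynomial growth plus at most two point masses.
\end{itemize}
Indeed, by Corollary~\ref{cor:thick} and Lemma~\ref{lem:sinusoid}, (ii) holds with $s=r$ for
$\sigma\equiv r$, and under (R2) or (R4) it holds with $s=r$ for both parities. Under (R3), the
remaining part is $(\phi^\flat)'$, which satisfies (i), or (ii) with the $s$ given in (R3).

\emph{Case (i).} By Fact~\ref{fact:hermite},
$\E\psi_\sigma(\bX^T\bw)\psi_\sigma(\bX^T\bw)^T\preceq\bH^\infty$. So each of the $n$ coordinates of
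$(\bH^\infty)^{-1/2}\psi_\sigma(\bX^T\bw)$ is a polynomial in $\bw$ of degree at most $C$, with $L^2$
norm at most $1$. Fact~\ref{fact:hyper} gives $\Lev(\psi_\sigma)\le p^C\sqrt n$.

\emph{Case (ii).} Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and
vanishes outside $[-2,2]$. Let $f(x)=\psi_\sigma(x)\chi(x/p)$. A standard Gaussian exceeds $p$ in
absolute value with probability at most $e^{-p^2/2}$. By the Cauchy--Schwarz inequality,
$\|\psi_\sigma-f\|_p\le\|\psi_\sigma\|_{2p}\,e^{-p/4}$. So \eqref{eq:crude} and \eqref{eq:p} give
$\Lev(\psi_\sigma-f)\le p^C$.

The function $f$ is continuous, has parity $\sigma$ and is supported in $[-2p,2p]$. All derivatives
of $\psi_\sigma$ of order less than $s$ have polynomial growth. By the Leibniz rule, both $\int|f|$
and the total variation of the measure $f^{(s)}$ are at most $p^C$. Since $s\ge2$, Fourier inversion
gives
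\[
f=\int_0^\infty A(\xi)\,\omega_{\sigma,\xi}\,d\xi,\qquad|A(\xi)|\le p^C(1+\xi)^{-s}.
\]
Apply Minkowski's inequality, with \eqref{eq:sinusoid} for $\xi\le1/\epsilon$ and \eqref{eq:crude}
for $\xi>1/\epsilon$:
\[
\Lev(f)\le p^C\sqrt n\left(\int_0^{1/\epsilon}(1+\xi)^{-1/2}d\xi+\epsilon^{1/2-r}\int_{1/\epsilon}^\infty\xi^{-s}d\xi\right)
\le p^C\sqrt n\,\big(\epsilon^{-1/2}+\epsilon^{s-r-1/2}\big).
\]
As $s\ge r$ and $\epsilon\le1$, this is at most $p^C\sqrt{n/\epsilon}$.
\end{proof}

\begin{corollary}\label{cor:trunc}
Let $(\phi,\bX)$ be regular and $\ell(\bw)=\|\bv(\bw)\|^2_{(\bH^\infty)^{-1}}$. There is
$B\le CL^Cn/\delta$ such that $\E[\ell\,\mathbf 1_{\ell>B}]\le1/2$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lev} says that $\|\ell\|_{p/2}\le B_0:=p^Cn/\delta$. For $B=e^{C_2}B_0$,
\[
\E[\ell\,\mathbf 1_{\ell>B}]\le B^{1-p/2}B_0^{p/2}=B_0e^{-C_2(p/2-1)}\le B_0e^{-C_2p/4}.
\]
Since $\log B_0\le Cp$, a large constant $C_2$ makes this at most $1/2$.
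\end{proof}

\subsection{Sampling the neurons}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\bu(\bw)=(\bH^\infty)^{-1/2}\bv(\bw)$, so that $\E\bu\bu^T=\bI$ and $\|\bu\|^2=\ell$. With $B$
from Corollary~\ref{cor:trunc}, put
\[
\bY_k=\mathbf 1_{|a_k|\ge1}\,\mathbf 1_{\ell(\bw_k)\le B}\;\bu(\bw_k)\bu(\bw_k)^T .
\]
Then $0\preceq\bY_k\preceq B\bI$. The corollary gives
$\E[\mathbf 1_{\ell>B}\,\bu\bu^T]\preceq\bI/2$, and $\Pr(|a_k|\ge1)\ge0.3$, so
$\E\bY_k\succeq0.15\,\bI$. If $m\ge54B\log(n/\kappa)$, then by Fact~\ref{fact:chernoff}, with
probability at least $1-\kappa$,
\[
(\bH^\infty)^{-1/2}\bH^{(0)}(\bH^\infty)^{-1/2}\succeq\frac1m\sum_k\bY_k\succeq0.075\,\bI .
\]
Thus $\bH^{(0)}\succeq\bH^\infty/14$. Multiplying entrywise by $\bS_1$ gives the claim for $\bG$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
By part (b), we may assume $\alpha=0$. The activation $\phi^\sharp=\phi-\phi^\flat$ is in $\bJ_r$,
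and it satisfies (R3) because $(\phi^\sharp)^\flat=0$. Let $\lambda=c\,\epsilon^{2r-1}$, $\ell$ and $B$
be given by part (a) and Corollary~\ref{cor:trunc} applied to $\phi^\sharp$.

Fix a unit vector $\zeta$. Put $f(\bw)=\zeta^T\bv(\bw)$ and
\[
f^\sharp(\bw)=\zeta^T(\phi^\sharp)'(\bX^T\bw)=\tfrac12\big(f(\bw)+(-1)^rf(-\bw)\big).
\]
The variable $Z=(f^\sharp)^2/\|f^\sharp\|_2^2$ has mean $1$ and is at most $\ell$. Hence
$\E\min\{Z,B\}\ge\E[Z\,\mathbf 1_{\ell\le B}]\ge1/2$. We have $\|f^\sharp\|_2^2\ge\lambda$ and
$|f^\sharp(\bw)|\le\max\{|f(\bw)|,|f(-\bw)|\}$. By the symmetry of $\bw$,
\[
\E\min\{f^2/\lambda,B\}\ge\tfrac12\E\min\{Z,B\}\ge\tfrac14 .
\]
Apply the scalar case of Fact~\ref{fact:chernoff} to
$\mathbf 1_{|a_k|\ge1}\min\{f(\bw_k)^2/\lambda,B\}$. It shows that
$\zeta^T\bH^{(0)}\zeta\ge\lambda/36$, except with probability $e^{-cm/B}$.

By Markov's inequality, $\tr\bH^{(0)}\le\Gamma:=2n\|\psi\|_2^2/\kappa$ except with probability
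$\kappa/2$. Take a net of the unit sphere of $\R^n$ with radius
$\eta=\min\{1,\sqrt{\lambda/\Gamma}/12\}$ and size at most
$(3/\eta)^n\le\exp(Cn(L+\log(1/\kappa)))$. If $m\ge CBn(L+\log(1/\kappa))$, then except with
probability $\kappa/2$ we have $\|(\bH^{(0)})^{1/2}\zeta\|\ge\sqrt\lambda/6$ on the whole net. When
both events hold, $\|(\bH^{(0)})^{1/2}\zeta\|\ge\sqrt\lambda/6-\eta\sqrt\Gamma\ge\sqrt\lambda/12$
for every unit vector $\zeta$.
\end{proof}

\section{Upper Bounds on Lowest Eigenvalue}\label{app:upper}

\subsection{A cluster of separated points}

Set
\[
Q=2^{r+2},\quad d_0=\min\{d,\lfloor\log_Qn\rfloor\},\quad n_0=\min\{n,Q^{d_0+1}\},\quad
P=rd_0,\quad\theta=4Q^3\delta .
\]
We assume $n\ge Q^2$ and $\theta\le1/2$. Then $d_0\ge2$, $cD\le d_0\le D$ and $n_0\ge Q^{d_0}$.

By comparing volumes, a maximal set with mutual distances at least $2\delta$ in the ball of radius
$\theta/2$ in $\R^{d_0-1}$ has at least $(\theta/(4\delta))^{d_0-1}=Q^{3(d_0-1)}\ge Q^{d_0+1}$
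points. Keep $n_0$ of them and map each point $\bu$ to
$(\sqrt{1-\|\bu\|^2},\bu)\in\R^{d_0}\subseteq\R^d$. We call the resulting unit vectors
$\bx_1,\dots,\bx_{n_0}$ the \emph{cluster}. They lie within distance $\theta$ of
$\bo=(1,0,\dots,0)$ and have nonnegative inner products. They satisfy Assumption~\ref{ass2}, because
\[
1-\ip{\bx_i}{\bx_j}^2\ge1-\ip{\bx_i}{\bx_j}=\tfrac12\|\bx_i-\bx_j\|^2\ge\delta^2 .
\]
Let $\mathcal U$ be the space of $\zeta\in\R^{n_0}$ such that $\sum_i\zeta_iq(\bx_i)=0$ for all
polynomials $q$ on $\R^{d_0}$ of degree at most $P$. Its codimension is at most
$\binom{d_0+P}{d_0}\le2^{(r+1)d_0}\le n_0/4$. Unless stated otherwise, the matrices below are those
of the cluster, and weight vectors are restricted to their first $d_0$ coordinates.

\begin{lemma}\label{lem:kill}
Let $\Pi$ be the orthogonal projection onto a subspace of $\mathcal U$. For every
$\bu\in\mathbb C^{n_0}$ and every complex polynomial $q$ of degree less than $P$,
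\[
\tr\big(\Pi(\bu\bu^*\odot\bS_1)\big)\le\sum_i|u_i-q(\bx_i)|^2 .
\]
\end{lemma}

\begin{proof}
The left side is $\|\Pi\bA\|_F^2$, where $\bA$ has rows $u_i\bx_i^T$. The matrix $\bA'$ with rows
$q(\bx_i)\bx_i^T$ satisfies $\Pi\bA'=0$ by the definition of $\mathcal U$. So
$\|\Pi\bA\|_F^2\le\|\bA-\bA'\|_F^2$, which is the right side.
\end{proof}

\subsection{Infinite width}

\begin{proof}[Proof of Theorem~\ref{thm:eig}]
Let $\Pi$ project onto $\mathcal U$, and let $\bK_t=\sum_k\Poi_t(k)\bS_k$ be the Gaussian kernel
matrix \eqref{eq:K} of the cluster. Apply Lemma~\ref{lem:kill} to $\bu=\be(\sqrt t\,\bz)$, taking
for $q$ the Taylor polynomial of degree $P-1$ at $\bo$ of
$\bx\mapsto e^{\mathrm i\sqrt t\ip{\bz}{\bx}}$. The error at $\bx_i$ is at most
$|\sqrt t\ip{\bz}{\bx_i-\bo}|^P/P!$. Averaging over $\bz$ gives
\[
\tr\big(\Pi(\bK_t\odot\bS_1)\big)\le n_0\,(t\theta^2)^P\frac{(2P-1)!!}{(P!)^2}\le n_0\,(t/t_0)^P,
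\qquad t_0:=\frac{P}{2e\theta^2}\ge\frac c{\epsilon^2}.
\]
This trace is also at most $\tr(\bK_t\odot\bS_1)=n_0$. Since $P\ge r$, it is at most
$n_0\min\{1,(t/t_0)^r\}$.

As a function of $t$, $\Poi_t(k)$ is a probability density with mean $k+1$. By
Lemma~\ref{lem:coeff} and Jensen's inequality,
\[
b_k\le C(k+2)^{-r-1/2}\le C\int_0^\infty(1+t)^{-r-1/2}\Poi_t(k)\,dt .
\]
Hence $\bH^\infty\preceq C\int_0^\infty(1+t)^{-r-1/2}\bK_t\,dt$, and
\[
\tr(\Pi\bG^\infty)\le Cn_0\int_0^\infty t^{-r-1/2}\min\{1,(t/t_0)^r\}\,dt
\le Cn_0\,t_0^{1/2-r}\le Cn_0\,\epsilon^{2r-1}.
\]
Since $\Pi$ has rank at least $3n_0/4$, the cluster has $\lmin(\bG^\infty)\le C\epsilon^{2r-1}$.

It remains to enlarge the cluster to $n$ points. For $\bx$ uniform on the unit sphere of $\R^d$,
the variable $1-\ip{\bx}{\bx_i}^2$ has density proportional to $y^{(d-3)/2}(1-y)^{-1/2}$ on $(0,1)$.
Substituting $y=\delta^2y'$ shows that it is below $\delta^2$ with probability at most
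$\delta^{d-1}$. So as long as there are fewer than $n\le\delta^{-(d-1)}$ points, we can add another
one and keep Assumption~\ref{ass2}. Adding points does not increase the minimum eigenvalue, by
interlacing. Finally, $\E\lmin(\bG^{(0)})\le\lmin(\bG^\infty)$ because $\lmin$ is concave.
\end{proof}

\subsection{Small width}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Since $d\ge\log n$, we have $n_0=n$, and we take the cluster as the dataset. The hypothesis on
$\delta$ gives $\theta\sqrt{d_0}\le1$. For a weight vector $\bw=(w_1,\bw')\in\R^{d_0}$, all the
numbers $\bw^T\bx_i$ lie in the interval $I(\bw)=[w_1-\theta\|\bw\|,\,w_1+\theta\|\bw\|]$. Call
$\bw$ \emph{crossing} if $\alpha\in I(\bw)$. Since $\|\bw\|\le|w_1-\alpha|+|\alpha|+\|\bw'\|$ and
$\theta\le1/2$, a crossing vector satisfies $|w_1-\alpha|\le2\theta(|\alpha|+\|\bw'\|)$.
Conditioning on $\bw'$ shows that this has probability at most $C\theta\sqrt{d_0}$.

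Let $m\le cn/(\delta\log^{3/2}n)$ with $c$ small. By Markov's inequality, with probability at least
$0.95$ there are at most $n/(4d_0)$ crossing neurons. Suppose that this is so. For each crossing
neuron $k$, impose on $\zeta\in\mathcal U$ the $d_0$ linear equations
$\sum_i\zeta_i\psi(\bw_k^T\bx_i)\bx_i=0$. The solutions form a space of dimension at least $n/2$.
Let $\Pi$ project onto it.

Crossing neurons contribute nothing to $\tr(\Pi\bG^{(0)})$. For any other neuron, $\psi$ is $C^r$ on
$I(\bw_k)$, with $\psi^{(r)}=g$. Compose the polynomial from Fact~\ref{fact:jackson} with
$\bx\mapsto\bw_k^T\bx$ and use it in Lemma~\ref{lem:kill}. This gives
\[
\lmin(\bG^{(0)})\le\frac2n\tr(\Pi\bG^{(0)})
\le\frac Cm\sum_{k=1}^ma_k^2\Big(\frac{\theta\|\bw_k\|}{P}\Big)^{2r}\sup_{I(\bw_k)}g^2 .
\]
If $g=0$, the right side vanishes. In general, $\sup_{I(\bw)}|g|\le C(1+|w_1|+\theta\|\bw\|)^C$,
which has bounded fourth moment because $\theta\sqrt{d_0}\le1$. By the Cauchy--Schwarz inequality,
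the unconditional expectation of the right side is at most
$C(\theta\sqrt{d_0}/P)^{2r}\le C\epsilon^{2r}$. By Markov's inequality, the right side is at most
$20$ times this with probability at least $0.95$. A union bound completes the proof.
\end{proof}

\end{document}
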